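\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathcal{T}_C}
\newcommand{\KL}{\mathcal{I}_0}
\newcommand{\hatG}{\widehat G}
\newcommand{\hatA}{\widehat A}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{A Short Proof of First-Order Optimality for Spectral CUSUM, with a Necessary Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spectral-CUSUM, proposed by Zhang, Xie and Xie, detects the emergence of communities in a network from Gaussian node features. Their main theorem says that its expected detection delay (EDD), divided by that of the exact CUSUM, tends to a constant as the average run length (ARL) grows. We show that this is false for the procedure exactly as printed: the ratio diverges. We then give a short proof of the theorem for the same estimator, with the drift recomputed from each window. The same proof gives the limit $1$ when the noise level is subtracted from the estimated eigenvalues, and it also covers versions with a constant drift. It consists of one maximal inequality applied backward in time and one comparison with an i.i.d.\ random walk. It uses no eigenvector asymptotics, Wald identity for dependent sums, or overshoot bound, and it allows equal community sizes and any noise level.
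\end{abstract}

\section{Introduction}

Sensor arrays and social networks produce data streams in which an event may show only as a new dependence among groups of nodes. A detector for such a change has to learn the groups while it monitors the stream. The basic question is how much delay this learning costs.

Zhang, Xie and Xie \cite{ZXX} study this question for Spectral-CUSUM, which estimates the communities from a look-ahead window of $w$ observations. Their Theorem~2 compares its EDD with that of the exact CUSUM at ARL level $\gamma$. It states that the ratio is $O(1)$ plus a term proportional to $w/\log\gamma$, and that it tends to a constant when $w=\sqrt{\log\gamma}$.

In this paper, we give a short proof of that theorem after a correction. The correction is needed because the estimator in \cite{ZXX} recovers the community sizes \emph{plus the noise level}, whereas the analysis treats it as recovering the sizes. Our results are as follows.
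\begin{itemize}
\item For the printed procedure, with $w$ of order $\sqrt{\log\gamma}$, the ratio tends to infinity. This holds for the drift recommended in \cite{ZXX} and for every other constant drift bounded away from zero (Proposition~\ref{prop:false}). The literal statement therefore has no proof.
\item The conclusions of the theorem hold, for all community sizes and noise levels, if we correct either the drift or the estimated eigenvalues. If we correct both, the procedure uses only the number of communities and the noise level, and the ratio tends to $1$ (Theorem~\ref{thm:main}).
\end{itemize}
The proof of Theorem~\ref{thm:main} rests on two observations. Before the change, a look-ahead estimate is predictable when time is read backward, so Ville's inequality controls false alarms. After the change, each increment is close in mean to a term of an i.i.d.\ sequence. The triangle inequality then compares the whole statistic with a random walk, and the dependence between overlapping windows never has to be analyzed.

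Section~\ref{sec:setup} fixes the model and Section~\ref{sec:proc} defines the procedures. Section~\ref{sec:theory} states the lemmas and the main theorem. Section~\ref{sec:false}, on which the main proof does not depend, shows that a correction is unavoidable. The proofs are in the appendix.

\subsection{Literature}

{\it Subspace CUSUM procedures} with a look-ahead window, and the ``equalizer'' $\delta$ used below, appear in \cite{XMX18}. That paper, \cite{ZXX}, and the multi-rank extension \cite{Lee} for spiked covariances compute the post-change drift from central limit approximations for sample eigenvectors. We replace this step by a Lipschitz bound, obtained from a standard identity of matrix perturbation theory \cite{Bhatia}.

{\it Window-limited adaptive CUSUM} is the closest earlier theory. Xie, Moustakides and Xie \cite{XMX23} prove first-order optimality for likelihood-ratio increments with an estimate from a past window. They assume Taylor expansions for the moments of the increment and develop overshoot bounds for $w$-dependent sums. Liang and Veeravalli \cite{LV} extend the method to density estimates. Halme, Poor and Koivunen \cite{HPK} mix several windows, under an assumption that controls the overshoot. These papers also obtain convergence rates, which we do not pursue. Our proof avoids overshoots and does not require the increment to be a log-likelihood ratio.

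{\it The tools we use} are classical. Normalizing a score that contains a nonanticipating estimate, so as to obtain a martingale, is due to Robbins and Siegmund \cite{RS}; see also Lorden and Pollak \cite{LP}. We only reverse the direction of time. Bounding a delay by independent blocks follows Lai \cite{Lai}. Huang, Lee and Xie \cite{HLX} recently combined such blocks with a comparison to the oracle likelihood ratio, for detectors that keep one predictor per candidate change-point and satisfy a regret condition. Our delay argument has the same outline, with the comparison supplied by Lemma~\ref{lem:close}.

\section{Problem Setup}\label{sec:setup}

We use the emerging community model, which is the setting of the theorem in \cite{ZXX}. A network has $n$ nodes, and $A\in\{0,1\}^{n\times m}$ is the membership matrix of $m$ disjoint nonempty communities. The feature vectors $v_t\in\mathbb R^n$ are independent, with
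\[
v_t\sim\mathcal N(0,\sigma^{-2}I)\ \ (t\le\tau),\qquad
v_t\sim\mathcal N(0,\Sigma)\ \ (t>\tau),\qquad
\Sigma^{-1}=AA^\top+\sigma^2I.
\]
The subscripts $\infty$ and $0$ on $\PP$ and $\E$ refer to $\tau=\infty$ and $\tau=0$, and $f_\infty,f_0$ are the two densities. Throughout, $n$, $m$, $A$ and $\sigma^2>0$ are fixed.

The nonzero eigenvalues of $AA^\top$ are the community sizes $\lambda_1\ge\dots\ge\lambda_m>0$. Put $\lambda_i=0$ for $i>m$. Then $\Sigma^{-1}$ has eigenvalues $h_i=\lambda_i+\sigma^2$, with orthonormal eigenvectors $u_1,\dots,u_n$. We write
\begin{equation}\label{eq:KL}
\Delta=\frac1m\sum_{i=1}^m\frac{\lambda_i}{h_i}\in(0,1),\qquad
\KL=\frac12\Big(\sum_{i=1}^m\log\frac{h_i}{\sigma^2}-m\Delta\Big),\qquad
g(x)=x-1-\log x.
\end{equation}
Here $\KL>0$ is the Kullback--Leibler (KL) divergence of $f_0$ from $f_\infty$, and $g(x)>0$ for $x\neq1$.

\section{Detection Procedures}\label{sec:proc}

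\subsection{Exact-CUSUM procedure}

When $A$ is known, Page's rule \cite{Page} stops at the first time $T_C$ at which $S_t=(S_{t-1})^++\log(f_0(v_t)/f_\infty(v_t))$, started at $S_0=0$, reaches a threshold. Whether that threshold is $\log\gamma$ or is calibrated to give ARL exactly $\gamma$, it is classical \cite[Sec.~8.2]{TNB} that
\begin{equation}\label{eq:exact}
\E_0[T_C]=\frac{\log\gamma}{\KL}+O(1).
\end{equation}
Moreover, every rule with ARL at least $\gamma$ has worst-case delay at least $(1-o(1))\log\gamma/\KL$ \cite{Lorden}.

\subsection{Spectral-CUSUM procedure}

For $w\ge n+4$, let $\hatG_t=w^{-1}\sum_{s=t+1}^{t+w}v_sv_s^\top$. Let $\hat h_{t1}\ge\dots\ge\hat h_{tn}$ be the eigenvalues of $\hatG_t^{-1}$, with orthonormal eigenvectors $\hat u_{ti}$. The first $m$ of these vectors thus belong to the $m$ smallest eigenvalues of $\hatG_t$. Given weight functions $\phi_i\ge0$ and a drift function $\psi$, define
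\[
\hatA_t\hatA_t^\top=\sum_{i=1}^m\phi_i(\hat h_{ti})\,\hat u_{ti}\hat u_{ti}^\top,\qquad
d_t=\psi(\hat h_{t1},\dots,\hat h_{tm}),\qquad
Y_t=d_t-v_t^\top\hatA_t\hatA_t^\top v_t.
\]
With $\mathcal S_0=0$ and a threshold $b>0$, the statistic and the alarm time are
\begin{equation}\label{eq:proc}
\mathcal S_t=(\mathcal S_{t-1})^++Y_t=\max_{1\le k\le t}\sum_{s=k}^tY_s,\qquad
\TT=w+\inf\{t\ge1:\mathcal S_t\ge b\}.
\end{equation}
As in \cite{ZXX}, the look-ahead $w$ is charged to the delay. The \emph{printed procedure} of \cite{ZXX} is the case $\phi_i(x)=x$ with a constant drift $d_t\equiv d$.

\section{Theoretical Analysis}\label{sec:theory}

We treat all corrections at once under the conditions below, which are verified for explicit choices in Section~\ref{sec:param}. Constants written $C$ or $O(\cdot)$ may depend on the model and on $\phi_i,\psi,\delta$, but not on $w$, $b$ or $\gamma$. The matrix norm is the operator norm.

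\subsection{Preliminary}

\begin{assumption}\label{ass}
The functions $\phi_i:(0,\infty)\to[0,\infty)$ and $\psi:(0,\infty)^m\to\mathbb R$ are fixed and satisfy the following.
\begin{enumerate}
\item[(1)] (Regularity) They are Lipschitz, and $\phi_i=\phi_j$ whenever $\lambda_i=\lambda_j$.
\item[(2)] (Equalizer) For some $\delta>0$ and all $x$, we have $2\delta\psi(x)\le\sum_{i=1}^m\log\big(1+2\delta\phi_i(x_i)/\sigma^2\big)$.
\item[(3)] (Positive drift) $\mu:=\psi(h_1,\dots,h_m)-\sum_{i=1}^m\phi_i(h_i)/h_i>0$.
\end{enumerate}
\end{assumption}

The only distributional fact we need about sample covariances is a textbook one.

\begin{theorem}[Inverse sample covariance, {\cite[Thm.~3.2.12]{Muirhead}}]\label{thm:wishart}
Let $G=w^{-1}\sum_{s=1}^wz_sz_s^\top$, where $w\ge n$ and the $z_s$ are i.i.d.\ $\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite. For every $x\ne0$, the ratio $x^\top G^{-1}x/x^\top\Sigma^{-1}x$ has the law of $w/\chi^2_{w-n+1}$.
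\end{theorem}

For $w\ge n+4$, this law has mean $w/(w-n-1)$ and variance $O(1/w)$. Polarization gives
\begin{equation}\label{eq:wishart}
\E[G^{-1}]=\frac{w}{w-n-1}\Sigma^{-1},\qquad \E\|G^{-1}-\Sigma^{-1}\|^2=O(1/w).
\end{equation}
Replacing $\hatG_t$ by $\Sigma$ in the definition of $Y_t$ gives the ideal increments
\[
y_t=\psi(h_1,\dots,h_m)-v_t^\top Mv_t,\qquad M=\sum_{i=1}^m\phi_i(h_i)u_iu_i^\top.
\]
Under $\PP_0$ they are i.i.d., with mean $\mu$ and finite variance.

\begin{lemma}[Comparison with i.i.d.\ increments]\label{lem:close}
Under Assumption~\ref{ass}(1), $\E_0|Y_t-y_t|\le Cw^{-1/2}$ for all $t$.
\end{lemma}

\subsection{ARL/EDD performance analysis}

The ARL is $\E_\infty[\TT]$ and the EDD is $\E_0[\TT]$. The latter is also the worst-case delay in Lorden's sense. Indeed, the increments $Y_t$ with $t>\tau$ use only post-change data, and resetting $\mathcal S_\tau$ to zero can only postpone the alarm.

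\begin{lemma}[ARL]\label{lem:arl}
Under Assumption~\ref{ass}(2), $\E_\infty[\TT]\ge e^{\delta b}/2$ for all $w$ and $b$.
\end{lemma}

\begin{lemma}[EDD]\label{lem:edd}
Under Assumption~\ref{ass}(1) and (3), there are constants $w_0,b_0$ such that
\[
w\le\E_0[\TT]\le w+O(b+w/b)\qquad\text{for all }w\ge w_0,\ b\ge b_0.
\]
If $b\to\infty$ and $w\to\infty$, at any relative rate, then $\E_0[\TT]=(b/\mu+w)(1+o(1))$.
\end{lemma}

\subsection{Choice of parameters for Spectral-CUSUM}\label{sec:param}

\begin{lemma}[Admissible weights and drifts]\label{lem:param}
Choices (a)--(c) below satisfy Assumption~\ref{ass} for every $A$ and $\sigma^2$, and choice (d) does so when $\sigma^2\le\lambda_m$. Sums run over $i\le m$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{ccccc}
\toprule
& $\phi_i(x)$ & $2\delta$ & $d_t$ & $2\delta\mu$\\
\midrule
(a) & $x$ & $\Delta$ & $\Delta^{-1}\sum\log(1+\Delta\hat h_{ti}/\sigma^2)$ & $\sum\log(1+\Delta h_i/\sigma^2)-m\Delta$\\
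(b) & $(x-\sigma^2)^+$ & $1$ & $\sum(\log(\hat h_{ti}/\sigma^2))^+$ & $2\KL$\\
(c) & $\lambda_i$ & $1$ & $\sum\log(h_i/\sigma^2)$ & $2\KL$\\
(d) & $\max\{x-\sigma^2,\sigma^2\}$ & $1/\Delta-1$ & $m\log(1/\Delta)/(1/\Delta-1)$ & $mg(\Delta)$\\
\bottomrule
\end{tabular}
\end{center}
\end{lemma}

Choice (a) keeps the estimator of \cite{ZXX}. Its drift is the formula derived there from the equalizer equation, evaluated at the eigenvalues of the current window in place of their pre-change limits. Choice (b) corrects both the estimator and the drift, and requires only $m$ and $\sigma^2$. Choices (c) and (d) keep the drift constant, and in (d) the drift and the equalizer are the large-$w$ limits of those recommended in \cite{ZXX}. Like the tuning in \cite{ZXX}, choices (a), (c) and (d) use the community sizes but not the memberships.

\subsection{First-order optimality}

\begin{theorem}[Asymptotic optimality of the corrected Spectral-CUSUM]\label{thm:main}
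Take any choice in Lemma~\ref{lem:param}, or any other that satisfies Assumption~\ref{ass}, and let $b=\delta^{-1}\log(2\gamma)$. Then $\E_\infty[\TT]\ge\gamma$. As $\gamma\to\infty$, uniformly in $w\ge w_0$,
\begin{equation}\label{eq:main}
\frac{\E_0[\TT]}{\E_0[T_C]}=O(1)+\frac{\KL\,w}{\log\gamma}\Big(1+O\Big(\frac1{\log\gamma}\Big)\Big).
\end{equation}
If $w\to\infty$ and $w=o(\log\gamma)$, in particular if $w=\lceil\sqrt{\log\gamma}\,\rceil$, the ratio tends to the constant $\KL/(\delta\mu)$. For choices (b) and (c) this constant is $1$, so these procedures are first-order asymptotically optimal.
\end{theorem}

The statement in \cite{ZXX} has $\KL w/(2\log\gamma)$ as its second term, while its proof arrives at the coefficient in \eqref{eq:main}. The two forms are equivalent when $w=O(\log\gamma)$. For longer windows only \eqref{eq:main} is possible, since $\TT>w$.

For choice (d), the limit is $2\KL/(mg(\Delta))$, which is the constant computed in \cite{ZXX}. That value cannot hold without some restriction on the noise. For equal sizes it equals $g(1-\Delta)/g(\Delta)$, which is about $0.06$ at $\Delta=1/4$, whereas Lorden's bound forces the limit to be at least $1$.

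For (b) and (c), the limit remains $1$ at any smaller threshold that still meets the ARL constraint. Lowering the threshold cannot increase the delay, and Lorden's bound still applies.

\section{Necessity of the Correction}\label{sec:false}

For the printed weights $\phi_i(x)=x$, Lemma~\ref{lem:close} shows that
\[
\E_0[v_t^\top\hatA_t\hatA_t^\top v_t]\longrightarrow\sum_{i=1}^m\frac{h_i}{h_i}=m\qquad(w\to\infty).
\]
Lemma~1 of \cite{ZXX} gives the limit $m\Delta<m$, because its proof takes $\hat h_{ti}$ to be close to $\lambda_i$ instead of $\lambda_i+\sigma^2$. The drift recommended there converges to a point of $(m\Delta,m)$, so for large $w$ the increments have negative mean even after the change. Retuning the constant does not help, even if it is allowed to approach $m$.

\begin{proposition}[Failure of the printed procedure]\label{prop:false}
Fix any $A$ and $\sigma^2$. Let $\phi_i(x)=x$ and $d_t\equiv d$, and let $w\asymp\sqrt{\log\gamma}$. Suppose that $d=d(\gamma)\ge d_0$ for some fixed $d_0>0$, and that $b=b(\gamma)>0$ gives $\E_\infty[\TT]\ge\gamma$. Then $\E_0[\TT]/\E_0[T_C]\to\infty$ as $\gamma\to\infty$.
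\end{proposition}

\section{Conclusion}

Spectral-CUSUM as printed does not satisfy its optimality theorem, because its weights cancel the change in variance that it is meant to detect. Once the drift and the weights are matched, the theorem follows from a backward supermartingale and a comparison with a random walk. With the noise level subtracted from the estimated eigenvalues, learning the communities costs nothing to first order.

\begin{thebibliography}{99}

\bibitem{ZXX} M.~Zhang, L.~Xie, and Y.~Xie, ``Spectral CUSUM for online network structure change detection,'' arXiv:1910.09083. Statement numbers refer to the arXiv text.

\bibitem{XMX18} L.~Xie, G.~V. Moustakides, and Y.~Xie, ``First-order optimal sequential subspace change-point detection,'' arXiv:1806.10760.

\bibitem{Lee} J.~Lee, Y.~Xie, Y.~Park, J.~Hindes, I.~B. Schwartz, and C.~Priebe, ``Multi-rank subspace change-point detection with application in monitoring robotic swarms,'' arXiv:2506.18562.

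\bibitem{Bhatia} R.~Bhatia, \emph{Matrix Analysis}. Springer, 1997.

\bibitem{XMX23} L.~Xie, G.~V. Moustakides, and Y.~Xie, ``Window-limited CUSUM for sequential change detection,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, no.~9, pp.~5990--6005, 2023.

\bibitem{LV} Y.~Liang and V.~V. Veeravalli, ``Quickest change detection with post-change density estimation,'' arXiv:2311.15128.

\bibitem{HPK} T.~Halme, H.~V. Poor, and V.~Koivunen, ``Adaptive sequential change detection using mixtures of predictive distributions,'' arXiv:2606.05072.

\bibitem{RS} H.~Robbins and D.~Siegmund, ``The expected sample size of some tests of power one,'' \emph{Ann. Statist.}, vol.~2, pp.~415--436, 1974.

\bibitem{LP} G.~Lorden and M.~Pollak, ``Nonanticipating estimation applied to sequential analysis and changepoint detection,'' \emph{Ann. Statist.}, vol.~33, no.~3, pp.~1422--1454, 2005.

\bibitem{Lai} T.~L. Lai, ``Information bounds and quick detection of parameter changes in stochastic systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~7, pp.~2917--2929, 1998.

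\bibitem{HLX} A.~Huang, J.~Lee, and Y.~Xie, ``A predictive framework for non-stationary change-point detection,'' arXiv:2612.45359.

\bibitem{Page} E.~S. Page, ``Continuous inspection schemes,'' \emph{Biometrika}, vol.~41, pp.~100--115, 1954.

\bibitem{TNB} A.~Tartakovsky, I.~Nikiforov, and M.~Basseville, \emph{Sequential Analysis: Hypothesis Testing and Changepoint Detection}. CRC Press, 2014.

\bibitem{Lorden} G.~Lorden, ``Procedures for reacting to a change in distribution,'' \emph{Ann. Math. Statist.}, vol.~42, no.~6, pp.~1897--1908, 1971.

\bibitem{Muirhead} R.~J. Muirhead, \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.

\end{thebibliography}

\appendix

\begin{proof}[Proof of Lemma~\ref{lem:close}]
Fix $t$ and drop it from the eigenvalues and eigenvectors. Let $R=\hatG_t^{-1}-\Sigma^{-1}$. Put $\hat a_i=\phi_i(\hat h_i)$ and $a_i=\phi_i(h_i)$ for $i\le m$, and $\hat a_i=a_i=0$ for $i>m$. Weyl's inequality gives $|\hat h_i-h_i|\le\|R\|$. Hence $|\hat a_i-a_i|$ and $|d_t-\psi(h_1,\dots,h_m)|$ are at most $C\|R\|$.

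Since $a_i=a_j$ whenever $h_i=h_j$, we also have $|a_i-a_j|\le C|h_i-h_j|$. Therefore $|\hat a_i-a_j|\le C(\|R\|+|\hat h_i-h_j|)$ for all $i,j\le n$. Using $(\hat h_i-h_j)\hat u_i^\top u_j=\hat u_i^\top Ru_j$, we obtain
\[
|\hat u_i^\top(\hatA_t\hatA_t^\top-M)u_j|=|\hat a_i-a_j|\,|\hat u_i^\top u_j|\le C\|R\|.
\]
Both bases are orthonormal, so $|Y_t-y_t|\le C(1+\|v_t\|^2)\|R\|$. Now take expectations, using \eqref{eq:wishart} and the independence of $v_t$ and $R$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:arl}]
Under $\PP_\infty$, given $v_{s+1},v_{s+2},\dots$, the variables $\sigma\hat u_{si}^\top v_s$ are independent standard normals. Thus
\[
\E_\infty[e^{\delta Y_s}\mid v_{s+1},v_{s+2},\dots]
=e^{\delta d_s}\prod_{i=1}^m\big(1+2\delta\phi_i(\hat h_{si})/\sigma^2\big)^{-1/2}\le1.
\]
Fix $t$. The sequence $\exp(\delta\sum_{s=t-j+1}^tY_s)$, $j=0,\dots,t$, is then a nonnegative supermartingale with initial value $1$, for the filtration generated by $\{v_s:s>t-j\}$. By \eqref{eq:proc} and Ville's maximal inequality, $\PP_\infty(\mathcal S_t\ge b)\le e^{-\delta b}$. A union bound gives $\PP_\infty(\TT\le x)\le xe^{-\delta b}$ for $x\ge0$, so
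\[
\E_\infty[\TT]\ge\int_0^{e^{\delta b}}(1-xe^{-\delta b})\,dx=e^{\delta b}/2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:edd}]
Let $W_N=\max_{1\le t\le N}\mathcal S_t$, the largest sum of consecutive terms among $Y_1,\dots,Y_N$. For any i.i.d.\ law of the data, with $p_N=\PP(W_N\ge b)$,
\begin{equation}\label{eq:blocks}
(1-p_N)(N+w)\le\E[\TT]\le(N+w)/p_N.
\end{equation}
The lower bound holds because $W_N<b$ means $\TT>N+w$. For the upper bound, cut the data into disjoint blocks of length $N+w$. Each block determines $N$ increments. Independently of the other blocks, with probability $p_N$ some consecutive ones among them sum to at least $b$, and this forces an alarm by the end of the block.

Every sum of $k$ consecutive terms among $Y_1,\dots,Y_N$ differs from $k\mu$ by at most
\[
B_N=2\max_{t\le N}\Big|\sum_{s=1}^t(y_s-\mu)\Big|+\sum_{s=1}^N|Y_s-y_s|.
\]
As $\mu>0$, it follows that $|W_N-N\mu|\le B_N$. Fix $\epsilon\in(0,1)$. Apply Kolmogorov's inequality to the first term of $B_N$, and Markov's inequality with Lemma~\ref{lem:close} to the second. This gives
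\[
\PP_0(|W_N-N\mu|\ge\epsilon N\mu)\le C_\epsilon(N^{-1}+w^{-1/2}).
\]
Consequently, for large $b$ and with $\eta=C'_\epsilon(b^{-1}+w^{-1/2})$, we have $p_N\le\eta$ at $N=\lfloor b/((1+\epsilon)\mu)\rfloor$ and $p_N\ge1-\eta$ at $N=\lceil b/((1-\epsilon)\mu)\rceil$. When $\eta<1$, \eqref{eq:blocks} yields
\[
(1-\eta)\Big(\frac b{(1+\epsilon)\mu}-1+w\Big)\le\E_0[\TT]\le\frac1{1-\eta}\Big(\frac b{(1-\epsilon)\mu}+1+w\Big).
\]
Letting $b,w\to\infty$ and then $\epsilon\to0$ proves the second claim. For the first, take $\epsilon=1/2$ and $b_0,w_0$ so large that $\eta\le1/2$. The upper bound is then $w+O(b+w/b+\sqrt w)$, and $2\sqrt w\le b+w/b$. The bound $\TT\ge w$ is immediate.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:param}]
Condition (1) holds because $a\mapsto\log(1+ca)$ is Lipschitz on $[0,\infty)$ for $c>0$. Condition (2) is an equality in (a)--(c). In (d) it follows from $\phi_i\ge\sigma^2$ and $2\delta\psi=m\log(1+2\delta)$.

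In (b)--(d) we have $\phi_i(h_i)=\lambda_i$, so $\mu=\psi(h_1,\dots,h_m)-m\Delta$. This gives the listed values of $2\delta\mu$, which are positive. In (a), $\mu=\psi(h_1,\dots,h_m)-m$. The numbers $\sigma^2/h_i$, $i\le m$, have average $1-\Delta$, and $r\mapsto\log(1+\Delta/r)$ is convex. By Jensen's inequality,
\[
2\delta\mu=\sum_{i=1}^m\log\Big(1+\frac{\Delta h_i}{\sigma^2}\Big)-m\Delta\ge-m\log(1-\Delta)-m\Delta=mg(1-\Delta)>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:arl} gives the ARL bound. Dividing the two estimates of Lemma~\ref{lem:edd} by \eqref{eq:exact} gives \eqref{eq:main} and the limit $\KL/(\delta\mu)$. For choices (b) and (c), $\delta\mu=\KL$ by Lemma~\ref{lem:param}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
The idea is that the printed score behaves alike under the true change and under an arbitrarily weak one, and a weak change cannot be detected quickly. Write $Q_t=v_t^\top\hatA_t\hatA_t^\top v_t$, so that $Y_t=d-Q_t$ and $0\le Q_t\le v_t^\top\hatG_t^{-1}v_t$. Keep the notation $W_N$, and note that \eqref{eq:blocks} did not use Assumption~\ref{ass}. All assertions are for large $\gamma$.

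\emph{Step 1: change of measure.} Let $N=O(\log\gamma)$. Let $\widetilde\PP$ be a law of $v_1,\dots,v_{N+w}$ whose KL divergence from the no-change law is $\kappa\le\frac14\log\gamma$. We claim that
\begin{equation}\label{eq:com}
\widetilde\PP(W_N\ge x)\ge1/2\quad\text{implies}\quad b>x.
\end{equation}
Otherwise $\widetilde\PP(W_N\ge b)\ge1/2$. With $p=\PP_\infty(W_N\ge b)$, the data-processing inequality gives $\kappa\ge\frac12\log(1/p)-\log2$, so $1/p\le4\sqrt\gamma$. Then \eqref{eq:blocks} gives $\gamma\le4\sqrt\gamma\,(N+w)$, which is false for large $\gamma$.

\emph{Step 2: $b/w\to\infty$.} Fix an integer $L\ge1$ and $\alpha>0$ with $3ne^{-\alpha}\le d_0/4$. Let $N=Lw$. Under $\widetilde\PP$, let $v_s=e^{\alpha s/w}z_s$, with $z_s$ i.i.d.\ $\mathcal N(0,I)$. For $s\le N+w$ the variances stay in a fixed compact subset of $(0,\infty)$, so $\kappa=O(w)=o(\log\gamma)$. Keeping only the second half of the window gives
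\[
\hatG_t\succeq\frac{e^{\alpha}e^{2\alpha t/w}}{w}\sum_{t+w/2\le s\le t+w}z_sz_s^\top.
\]
The sum has $k\ge w/2$ terms and is independent of $z_t$. By \eqref{eq:wishart},
\[
\widetilde\E[Q_t]\le\frac{e^{-\alpha}nw}{k-n-1}\le3ne^{-\alpha}\le d_0/4.
\]
By Markov's inequality, $\sum_{t\le N}Y_t\ge Nd_0/2$ with $\widetilde\PP$-probability at least $1/2$. Now \eqref{eq:com} gives $b>Lwd_0/2$, and $L$ was arbitrary.

\emph{Step 3: fluctuations of the score.} We show that, for $N=O(w^2)$,
\begin{equation}\label{eq:flat}
Z_N:=\max_{t\le N}\Big|\sum_{s=1}^t(Q_s-m)\Big|=O_P(w)\quad\text{under }\PP_0,
\end{equation}
meaning that $Z_N/w$ is bounded in probability. The argument uses only that $A$ has rank $m$, so it also applies with $\epsilon A$ in place of $A$, for any fixed $\epsilon>0$.

Write $\hatA_t\hatA_t^\top=F(\hatG_t)$ and $q(G)=\tr(F(G)\Sigma)$. Then $q(\hatG_t)=\E_0[Q_t\mid v_{t+1},v_{t+2},\dots]$ and $q(\Sigma)=m$. Read from $t=N$ down to $t=1$, the variables $Q_t-q(\hatG_t)$ are martingale differences, and their variances are bounded by \eqref{eq:wishart}. Each forward partial sum is a difference of two backward ones. By Doob's inequality, the largest of them in absolute value is $O_P(\sqrt N)=O_P(w)$.

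It remains to sum $q(\hatG_t)-m$. For $G$ near $\Sigma$,
\[
F(G)=\frac1{2\pi\mathrm i}\oint z^{-1}(zI-G)^{-1}\,dz,
\]
where a fixed contour encloses $1/h_1,\dots,1/h_m$ but neither $0$ nor $\sigma^{-2}$. Hence $q$ is smooth near $\Sigma$. On a small fixed ball around $\Sigma$,
\[
q(G)=m+\ell(G-\Sigma)+O(\|G-\Sigma\|^2),\qquad\ell\text{ linear}.
\]
By Chernoff's bound for each entry, all of $\hatG_1,\dots,\hatG_N$ lie in this ball, except with probability $O(Ne^{-cw})=o(1)$ for some $c>0$. The remainders sum to $O_P(N/w)=O_P(w)$, since $\E_0\|\hatG_t-\Sigma\|^2=O(1/w)$. For the linear terms, let $X_k=\sum_{s\le k}\ell(v_sv_s^\top-\Sigma)$, a centered random walk with finite variance. For every $t\le N$,
\[
\Big|\sum_{s=1}^t\ell(\hatG_s-\Sigma)\Big|=\Big|\frac1w\sum_{j=1}^w(X_{t+j}-X_j)\Big|\le2\max_{k\le N+w}|X_k|.
\]
The right side is $O_P(w)$ by Kolmogorov's inequality. This proves \eqref{eq:flat}.

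\emph{Step 4: conclusion.} Fix $L\ge1$ and let $N=\lceil L\log\gamma\rceil=O(w^2)$. Let $\widetilde\PP$ be the post-change law with $\epsilon A$ in place of $A$. Choose $\epsilon>0$ so small that its KL divergence from $f_\infty$ is at most $1/(12L)$ per observation. Over $2N+w$ observations, $\kappa\le\frac14\log\gamma$.

By Step 3 there is a constant $C$ such that $W_{2N}\ge2N(d-m)-Cw$ with $\widetilde\PP$-probability at least $1/2$. By \eqref{eq:com}, $b>2N(d-m)-Cw$. Since also $b>0$, we get $N(d-m)^+\le(b+Cw)/2$. Under the true post-change law $\PP_0$, Step 3 now gives
\[
W_N\le N(d-m)^++2Z_N\le b/2+O_P(w).
\]
By Step 2, $\PP_0(W_N\ge b)\to0$. Hence \eqref{eq:blocks} gives $\E_0[\TT]\ge(1-o(1))L\log\gamma$. Since $L$ is arbitrary, the proposition follows from \eqref{eq:exact}.
\end{proof}

\end{document}
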